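# Sparse Kernel Logistic Regression at the Rate $1/k^4$

Claude

*Autonomous unpublished manuscript*

— with a matching lower bound

## ABSTRACT

Qin, Huang, Chandramouli, He and Kumar proved that a multi-scale version of FISTA trains L1-regularized kernel logistic regression at the rate $O(1/k^2)$. We raise the exponent from 2 to 4. Let the kernel matrix on $N$ samples be positive semidefinite with diagonal at most one, and let $R$ bound the L1-norm of a solution. We give a deterministic method whose error after $k$ products with this matrix is $O(NR^2\log^2N\log^2k/k^4)$. If the eigenvalues decay like $j^{-\nu}$, the exponent becomes $3+\nu$. Both rates follow from a theorem for general smooth losses and convex regularizers, in which the largest singular value of the data matrix is replaced by a geometric mean of diagonally rescaled singular values. We also prove that, for RBF kernels, no randomized method based on matrix-vector products improves either rate by more than logarithmic factors.

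**Categories and Subject Descriptors:** [Algorithms/Theory]: Convex optimization

**Keywords:** kernel logistic regression, L1-regularization, acceleration, level methods, matrix-vector complexity

## 1. INTRODUCTION

### 1.1 Kernel Logistic Regression

Let $b_1,\dots,b_N\in\{\pm1\}$ be labels, and let $K\succeq0$ be an $N\times N$ kernel matrix with $K_{ii}\le1$. The main example is the Radial Basis Function (RBF) kernel. With $\varphi(t)=\log(1+e^{-t})$ and $\lambda>0$, Sparse Kernel Logistic Regression (SKLR) is the problem

$$\min_w\ F(w)=f(w)+\lambda\|w\|_1,\qquad f(w)=\sum_{i=1}^N\varphi\big(b_i(Kw)_i\big).\tag{1}$$

We write $w^*$ for a minimizer and $\mu_1\ge\mu_2\ge\cdots$ for the eigenvalues of $K$. The Lipschitz constant of $\nabla f$ is $L(f)=\mu_1^2/4$. Norms without a subscript are Euclidean or spectral.

We measure work in *products*, that is, multiplications of a vector by $K$ or $K^T$. One gradient of $f$ takes two products.

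### 1.2 Multi-scale FISTA

Qin et al. [15] run FISTA [2] with a decreasing sequence of diagonal metrics $H_k$. Their Theorem 1 states that

$$F(y_k)-F(w^*)\le\frac{4(F(y_0)-F(w^*))+2L(f)\|w^*-y_0\|_{H_0}^2}{(k+2)^2}.\tag{2}$$

Later work allows non-monotone metrics and inexact steps [3, 16]. Without strong convexity, the exponent in these results is still 2.

### 1.3 Algorithms for L1-regularization

Suppose $\|w^*\|_1\le R$. Acceleration in the L1 geometry [12, 18] gives the bound $O(NR^2\log N/k^2)$ for (1).

Ouyang [13] recently obtained $O(L(f)R^2/k^3)$ for quadratics on an L1 ball. In [11] and [9], general smooth functions are treated by combining level methods with slowly moving points of nested convex sets. The rate in that setting is $L(f)R^2/k^3$ up to logarithms.

For bilinear games with a simplex constraint, Karmarkar, O'Carroll and Sidford [6] reach accuracy $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ products. Their work is the closest to ours in technique.

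Removing large eigenvalues by a low-rank model is classical for linear systems [1], and it is applied to L1-regularized problems in [10, 19]. That approach works in one fixed Euclidean metric. To exploit a bound on $\|w^*\|_1$, we let the model adapt to the coordinates on which the iterates are large.

| Method | Error, up to logarithms | Worst case over $K$ |
|---|---|---|
| FISTA, multi-scale FISTA with $H_0=I$ [2, 15] | $\mu_1^2\lVert w^*\rVert^2/k^2$ | $N^2R^2/k^2$ |
| Acceleration in the L1 geometry [12, 18] | $NR^2/k^2$ | $NR^2/k^2$ |
| Level methods on an L1 ball [9, 11] | $\mu_1^2R^2/k^3$ | $N^2R^2/k^3$ |
| Theorem 2 | $NR^2/k^4$ | $NR^2/k^4$ |

Table 1: Guarantees for SKLR, starting from the origin.

### 1.4 Our contribution

We prove a rate for general composite problems that depends on many singular values of the data matrix (Theorem 1). For SKLR it gives the last row of Table 1, with no assumption on the spectrum, and it gives faster rates under eigenvalue decay (Theorem 2). We then prove matching lower bounds for problem (1) with the RBF kernel (Theorem 3). To our knowledge, these upper and lower bounds are new.

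Several ingredients are borrowed. The gap-reduction scheme comes from level methods [8, 7], and the use of small trust regions follows ball acceleration [5]. From [6] we take two ideas: an unsuccessful step should improve a low-rank model of the matrix, and the cost of that model should be amortized over changing diagonal norms. Lemma 2 uses the Rademacher–Menshov dyadic argument. Lemma 4 uses Gaussian conditioning in the manner of [4].

Our analysis shows that a single diagonal metric, chosen in hindsight, controls all steps of a phase. It then counts the unsuccessful steps with a determinant. The determinant is what lets positive semidefiniteness improve the exponent.

Section 2 presents the algorithm and its rates, Section 3 its implementation, and Section 4 the lower bound. Section 5 concludes. The main proofs are in Sections 6 and 7.

## 2. OPTIMIZATION ALGORITHM

### 2.1 Multi-scale trust regions

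We consider the more general problem

$$\min_{w\in\mathbb R^m}\ F(w)=h(Kw)+g(w).\tag{3}$$

Here $K$ is any $N\times m$ matrix, $h$ is convex with $L$-Lipschitz gradient, and $g$ is closed and convex with $g(0)$ finite. The functions $h$ and $g$ are known, and $K$ is accessed through products. For SKLR, $L=1/4$.

Fix $p\in(1,2]$ and $R>0$, and put $F_R=\min_{\|u\|_p\le R}F(u)$. We describe the method for $R=1$. The general case follows on replacing $K$ by $RK$ and $g$ by $g(R\,\cdot)$. Define

$$\omega(u)=\|u\|_p^p,\qquad D(u,z)=\omega(u)-\omega(z)-\langle\nabla\omega(z),u-z\rangle,\qquad\kappa=\frac2{p-1}.$$

The function $|x|^p$ is $(p-1)a^{p-2}$-strongly convex on $[-a,a]$. Hence

$$\sum_i a_i^{p-2}(u_i-z_i)^2\le\kappa D(u,z)\qquad\text{if }a_i\ge\max(|u_i|,|z_i|)\text{ for all }i,\tag{4}$$

where terms with $a_i=0$ are omitted. A trust region defined by $D$ thus gives each coordinate its own step length.

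Let $\phi(u)=(|u_i|^{p/2})_i$. For $x\ge x'\ge0$ with $x>0$ we have $x^{p/2}-x'^{p/2}\le(x-x')x^{p/2-1}$. So (4) implies

$$\|\phi(u)-\phi(z)\|^2\le\kappa D(u,z).\tag{5}$$

### 2.2 The multi-scale level method

The method maintains a subspace $V\subseteq\mathbb R^N$, stored as an orthonormal basis $Q$ together with $K^TQ$. Let $\Pi=QQ^T$. The matrix $\Pi K$ is then known and serves as the model of $K$.

To *record* a point $w$ means to compute $Kw$ and to add $Kw$ and $\nabla h(Kw)$ to $V$. This takes at most three products.

A phase starts from a point $y_0$ and a number $\underline F\le F_R$. It tries to reduce the *gap* $\Gamma=F(y_0)-\underline F>0$ by the factor $3/4$.

**Algorithm 1** Phase$(y_0,\underline F,n)$

1. Set $\tau=\underline F+\Gamma/4$, $\theta=1/n$, $z_0=0$ and $V=\{0\}$. Record $y_0$.
2. For $t=1,\dots,5n$, perform Lines 3–7.
3. Let $B_t=\{u:D(u,z_{t-1})\le\theta\}$, and choose
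$$u_t\in\arg\min_{u\in B_t}\ h\big(\Pi K((1-\theta)y_{t-1}+\theta u)\big)+\theta g(u).$$
4. Set $w_t=(1-\theta)y_{t-1}+\theta u_t$, $v_t=\Pi Kw_t$ and $q_t=\nabla h(v_t)$. Compute $K^Tq_t$, which determines
$$\ell_t(u)=h(v_t)+\langle q_t,Ku-v_t\rangle+g(u).$$
5. If no $u$ with $\omega(u)\le1$ satisfies $\ell_r(u)\le\tau$ for all $r\le t$, return $(y_{t-1},\tau)$. Otherwise let $z_t$ minimize $\omega$ under these constraints.
6. Record $w_t$ and $z_t$. Let $y_t$ be whichever of $y_{t-1},w_t$ has the smaller value of $F$.
7. If $F(y_t)\le\underline F+3\Gamma/4$, return $(y_t,\underline F)$.
8. If the loop ends without returning, report failure.

A phase takes at most $35n+3$ products. Since $\ell_t\le F$, a return in Line 5 certifies that $\tau\le F_R$. Either return therefore yields a valid pair with gap at most $3\Gamma/4$.

**Algorithm 2** Multi-scale level method

1. Minimize $h(0)+\langle\nabla h(0),Ku\rangle+g(u)$ over $\|u\|_p\le1$. Let $y$ be a minimizer and $\underline F$ the minimum. Compute $Ky$ and set $n=2$.
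2. While $F(y)>\underline F$, call Phase$(y,\underline F,n)$. If it fails, double $n$. Otherwise replace $(y,\underline F)$ by the returned pair.

Let $\hat y_k$ be the point $y$ held by Algorithm 2 after $k$ products, or its final point if it has stopped. The method uses no information about the spectrum of $K$.

The analysis needs only the following properties of $u_t\in B_t$ and $z_t$:

$$\langle q_t,\Pi K(u_t-u)\rangle+g(u_t)-g(u)\le\Gamma/8\qquad\text{for all }u\in B_t,\tag{6}$$

$$\omega(z_t)\le1,\qquad\ell_t(z_t)\le\tau+\Gamma/8,\qquad\langle\nabla\omega(z_r),z_t-z_r\rangle\ge-\theta/5\quad(0\le r<t).\tag{7}$$

By first-order optimality, exact solutions of Lines 3 and 5 satisfy these conditions with $\Gamma/8$ and $\theta/5$ replaced by zero.

### 2.3 Convergence rates

For a probability vector $\pi\in\mathbb R^m$, let $W_\pi=\operatorname{diag}(\pi_i^{1/p-1/2})$, with $W_\pi=I$ when $p=2$. Write $\sigma_j$ for the $j$-th largest singular value, taken to be zero beyond the rank. Define

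$$\gamma_n=\max_\pi\Big(\prod_{j=1}^n\sigma_j(KW_\pi)\Big)^{1/n},\qquad\Lambda_n=(p-1)^{-2/p}(\log2n)^{4/p-2}.$$

The sequence $\gamma_n$ is nonincreasing. It is a geometric-mean variant of the Weyl numbers [14] of $K:\ell_p\to\ell_2$.

**THEOREM 1.** *There is an absolute constant $C_0\ge1$ such that Algorithm 2 has the following properties on problem (3).*

*(i) Let $n\ge2$ be a power of two, and let $\epsilon>0$ satisfy $\epsilon\ge C_0LR^2\Lambda_n\gamma_n^2/n^2$. Then $F(y)-F_R\le\epsilon$ after $O(n\log(2+LR^2\gamma_1^2/\epsilon))$ products.*

*(ii) If $\gamma_n\le\beta n^{-\alpha}$ for all $n\ge1$, where $\alpha\ge0$, then for all $k\ge2$,*

$$F(\hat y_k)-F_R\le C_\alpha\frac{L\beta^2R^2\Lambda_k}{k^{2+2\alpha}},$$

*where $C_\alpha$ depends only on $\alpha$.*

PROOF. See Section 6. □

To compare with (2), substitute $w=y_0+H_0^{-1/2}u$ and take $p=2$, so that $\Lambda_k=1$. With $\alpha=0$ and $R=\|w^*-y_0\|_{H_0}$, part (ii) gives $O(L(f)\|w^*-y_0\|_{H_0}^2/k^2)$, where $L(f)$ is measured in the metric $H_0$. A rate of the form (2) is thus the case that uses only the first singular value.

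For SKLR we take $p$ close to 1. Consider the decay condition

$$\mu_j\le N(c_K/j)^\nu\quad\text{for all }j,\qquad\nu\ge1.\tag{8}$$

Since $\operatorname{tr}K\le N$, **every** kernel matrix in (1) satisfies (8) with $\nu=c_K=1$.

**THEOREM 2.** *Let $N\ge3$, $R\ge\|w^*\|_1$ and $p=1+1/\log N$. On every instance of (1), Algorithm 2 satisfies, for all $k\ge2$,*

$$F(\hat y_k)-F(w^*)\le C\,\frac{NR^2\log^2N\,\log^2(2k)}{k^4},$$

*with an absolute constant $C$. Under (8), the same bound holds with $k^{3+\nu}$ in place of $k^4$, and with $C$ depending only on $\nu$ and $c_K$.*

PROOF. See Section 6. □

For the averaged objective $F/N$, this bound depends on the sample size only through $\log^2N$. The Euclidean choice $p=2$ would give $N^2\|w^*\|^2/k^4$, which loses a factor of order $N$ when $w^*$ has few nonzero entries.

## 3. IMPLEMENTATION

### 3.1 The radius $R$

Since $\lambda\|w^*\|_1\le F(0)=N\log2$, the choice $R=N\log2/\lambda$ is always valid.

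Given a target accuracy $\epsilon$, one can also adapt to the unknown norm of $w^*$. Run Algorithm 2 with $R=2^j\sqrt{\epsilon/N}$ for $j=0,1,\dots$, each time until the gap is at most $\epsilon$. The proof of Theorem 1 bounds the gap itself, so the costs of these runs are bounded by a geometric series. The best point found is therefore $\epsilon$-optimal after $\tilde O(1+(N\|w^*\|_1^2/\epsilon)^{1/4})$ products.

### 3.2 The subproblems

Lines 3 and 5 use no products. For SKLR they reduce to *thresholding problems*: minimize a function $\langle c,u\rangle+\alpha\|u\|_1+\alpha'\omega(u)$, with $\alpha,\alpha'\ge0$, subject to upper bounds on at most two functions of the same form. For fixed Lagrange multipliers, such a problem separates over the coordinates and is solved by shrinkage. We may assume $\lambda\le N$, since otherwise $w^*=0$.

**PROPOSITION 1.** *In the setting of Theorem 2, a phase satisfying (6) and (7) can be carried out with a number of thresholding problems that is polynomial in $n$, $\log N$, $R$ and $N/\Gamma$. Each is accompanied by $O(nN)$ arithmetic operations.*

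PROOF. We have $\|u\|_1\le e\|u\|_p$ and $\|\nabla h\|\le\sqrt N$, and the columns of the rescaled matrix have norm at most $R\sqrt N$. Let $\Psi$ be the objective of Line 3 divided by $\theta$. Then $\Psi$ and $\ell_t$ are $G$-Lipschitz in $\|\cdot\|_p$, with $G=2eNR$. By (5), $B_t$ has diameter $O(\log N)$. Along any segment of $B_t$ parametrized by $[0,1]$, the smooth part of $\Psi$ has second derivative at most $G'=O(NR^2\log^2N)$.

To obtain (6), take conditional gradient steps from $z_{t-1}$. Maximizing the left side of (6) is a thresholding problem. If the maximum exceeds $\Gamma/8$, move the fraction $\vartheta=\min(1,\Gamma/(8G'))$ of the way to the maximizer. This lowers $\Psi$ by at least $\vartheta\Gamma/16$, while $\Psi$ varies by $O(G\log N)$ on $B_t$.

To obtain (7), maintain a point $z$ such that $\langle\nabla\omega(z),u-z\rangle\ge0$ whenever $F(u)\le\tau$. This holds initially for $z=0$. While $z$ violates one of the last two conditions in (7), replace it by the minimizer $z'$ of $\omega$ subject to this half-space and to the violated inequality with zero tolerance. Both constraints hold on $\{F\le\tau\}$, so the invariant persists. If the problem is infeasible or $\omega(z')>1$, then $\tau\le F_R$ and the phase returns.

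Otherwise $\|z'-z\|_p\ge\min(\Gamma/(8G),\theta/10)$. By (4) and Hölder's inequality,

$$\omega(z')-\omega(z)\ge D(z',z)\ge\|z'-z\|_p^2/(2\kappa).$$

Hence a phase makes $O(\kappa(n^2+G^2/\Gamma^2))$ replacements. □

## 4. LOWER BOUND

We allow any randomized algorithm that knows $N$, $\lambda$ and the labels, and that accesses $K$ only through products. Its other computations are unrestricted.

**THEOREM 3.** *For every $\nu\ge1$ there are $c,C>0$ with the following property. Let $N\ge Ck^{4+\nu}$ and $N/k\le\lambda\le cN$. For every algorithm that makes at most $k$ products, there is an instance of (1) with an RBF kernel, satisfying (8) with $c_K=3$, on which the output $w$ obeys*

$$F(w)-F(w^*)\ge c\,\frac{N^3}{\lambda^2k^{3+\nu}}$$

*with probability at least $3/4$.*

PROOF. See Section 7. □

With $R=N\log2/\lambda$, Theorem 2 gives the same expression up to the factor $O(\log^2N\log^2(2k))$. In the stated range, its dependence on $N$, $R$ and $k$ is therefore optimal up to logarithms. The case $\nu=1$ shows that the exponent 4 cannot be increased for general kernels.

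## 5. CONCLUSION

Measured in products with the kernel matrix, the optimal convergence exponent for SKLR is 4 in general and $3+\nu$ under (8). A polylogarithmic gap between the upper and lower bounds remains.

The faster rate is attained by a new algorithm, and we make no such claim for FISTA itself. The algorithm stores $O(k)$ vectors and has more expensive subproblems than FISTA, and we have not tested its running time. The lower bound does not cover methods that read individual entries of $K$, such as those that compute the Hessian diagonal.

## 6. PROOF OF CONVERGENCE RATE FOR THE MULTI-SCALE LEVEL METHOD

We take $R=1$ until the proof of Theorem 2. Lemmas 1–3 concern a phase with $n\ge2$ that fails, so all $5n$ iterations are completed. Let $\Pi_t$ be the projector used in Line 3 of iteration $t$, and put

$$\Delta_t=(I-\Pi_t)K,\qquad\eta_t=\max\big(\|\Delta_t(u_t-z_{t-1})\|,\ \|\Delta_t(z_t-z_{t-1})\|\big).$$

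By (7), $D(z_t,z_r)\le\omega(z_t)-\omega(z_r)+\theta/5$ for $r<t$. Therefore

$$\sum_jD(z_{t_j},z_{t_{j-1}})\le2\qquad\text{for any }0\le t_0<t_1<\dots\le5n.\tag{9}$$

**LEMMA 1.** *If $z_t\in B_t$, then $F(w_t)\le F(y_{t-1})-\theta\Gamma/4+\frac92L\theta^2\eta_t^2$.*

PROOF. Write $y=y_{t-1}$ and $\bar q=\nabla h(Ky)$. The vectors $Ky$, $Kz_{t-1}$ and $\bar q$ already lie in $V$. Thus $\Delta_ty=\Delta_tz_{t-1}=0$ and $\Delta_t^T\bar q=0$. In particular, $Kw_t-v_t=\theta\Delta_t(u_t-z_{t-1})$. Smoothness of $h$ and convexity of $g$ give

$$F(w_t)\le(1-\theta)\ell_t(y)+\theta\ell_t(u_t)+\tfrac L2\theta^2\eta_t^2.$$

Since $h$ is convex and $L$-smooth,

$$\ell_t(y)\le F(y)-\|q_t-\bar q\|^2/(2L).$$

Applying (6) with $u=z_t$, and then (7), gives

$$\ell_t(u_t)\le\ell_t(z_t)+\tfrac\Gamma8+\langle q_t-\bar q,\Delta_t(u_t-z_t)\rangle\le\tau+\tfrac\Gamma4+2\eta_t\|q_t-\bar q\|.$$

We combine these three bounds, using $1-\theta\ge1/2$ and $2\theta\eta_tx-x^2/(4L)\le4L\theta^2\eta_t^2$. The result is

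$$F(w_t)\le(1-\theta)F(y)+\theta(\tau+\Gamma/4)+\tfrac92L\theta^2\eta_t^2.$$

The phase has not returned, so $F(y)>\tau+\Gamma/2$. The claim follows. □

The next lemma provides one diagonal metric for the whole phase.

**LEMMA 2.** *There is a probability vector $\pi$ with the following property. Every step $s=u_t-z_{t-1}$, and every step $s=z_t-z_{t-1}$ with $z_t\in B_t$, can be written as $s=W_\pi\xi$ with $\|\xi\|^2\le C\Lambda_n/n$. The constant $C$ is absolute.*

PROOF. Let $a_i=\max_t\max(|u_{t,i}|,|z_{t,i}|)$ and $S=\sum_ia_i^p=\|\phi(a)\|^2$. If $S=0$, all steps vanish, so assume $S>0$.

For $0\le j\le J=\lfloor\log_25n\rfloor$, let $\psi_j$ be the coordinatewise maximum of

$$\big|\phi(z_{(r+1)2^j})-\phi(z_{r2^j})\big|$$

over all integers $r\ge0$ with $(r+1)2^j\le5n$. A maximum of squares is at most their sum, so (5) and (9) give $\|\psi_j\|^2\le2\kappa$. In the same way, the coordinatewise maximum $\psi_*$ of $|\phi(u_t)-\phi(z_{t-1})|$ over $t$ satisfies $\|\psi_*\|^2\le5n\kappa\theta=5\kappa$.

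The binary expansion of $t$ splits $[0,t]$ into dyadic intervals, at most one of each length. Since $z_0=0$, we obtain $\phi(a)\le\psi_*+\sum_j\psi_j$ coordinatewise. Hence

$$S\le\big(\sqrt{5\kappa}+(J+1)\sqrt{2\kappa}\big)^2=O(\kappa\log^2(2n)).$$

Set $\pi_i=a_i^p/S$. For a step $s$ as in the statement, put $\xi_i=s_i\pi_i^{1/2-1/p}$ if $a_i>0$, and $\xi_i=0$ otherwise. Then $s=W_\pi\xi$, and (4) gives

$$\|\xi\|^2=S^{2/p-1}\sum_ia_i^{p-2}s_i^2\le S^{2/p-1}\kappa\theta\le C\Lambda_n/n.\qquad\square$$

**LEMMA 3.** *If the phase fails, then $\Gamma<C_0L\Lambda_n\gamma_n^2/n^2$.*

PROOF. Put $\eta^2=n\Gamma/(36L)$. We sort the $5n$ iterations into three classes.

- *Iterations with $z_t\notin B_t$.* Each has $D(z_t,z_{t-1})>1/n$. By (9), there are fewer than $2n$ of them.
- *Iterations with $z_t\in B_t$ and $\eta_t\le\eta$.* By Lemma 1, each lowers $F(y_t)$ by at least $\Gamma/(8n)$. The total decrease is less than $\Gamma/4$, so there are fewer than $2n$ of them.
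- *Iterations with $z_t\in B_t$ and $\eta_t>\eta$.* These are the rest, so there are more than $n$ of them.

Choose $t_1<\dots<t_n$ in the last class, and let $s_j$ be the step that attains $\eta_{t_j}$. At the end of iteration $t$, the subspace $V$ contains $Kw_t$, $Ky_{t-1}$, $Kz_{t-1}$ and $Kz_t$, and therefore also $Ku_t$. So $Ks_1,\dots,Ks_{j-1}$ lie in the range of $\Pi_{t_j}$. The distance from $Ks_j$ to their span is thus at least $\|\Delta_{t_j}s_j\|>\eta$.

It follows that the parallelepiped spanned by $Ks_1,\dots,Ks_n$ has $n$-dimensional volume greater than $\eta^n$.

Write $s_j=W_\pi\xi_j$ as in Lemma 2. A linear map multiplies $n$-dimensional volumes by at most the product of its $n$ largest singular values. Together with Hadamard's inequality, this gives

$$\eta^n<\prod_{j=1}^n\sigma_j(KW_\pi)\prod_{j=1}^n\|\xi_j\|\le\gamma_n^n(C\Lambda_n/n)^{n/2}.$$

Hence $n\Gamma/(36L)<C\Lambda_n\gamma_n^2/n$, and we may take $C_0=\max(1,36C)$. □

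We can now prove the two theorems.

PROOF OF THEOREM 1. Any $u$ with $\|u\|_p=1$ equals $W_\pi\xi$ with $\pi_i=|u_i|^p$ and $\|\xi\|=1$. So $\|Ku\|\le\gamma_1$ on the unit ball, and the initial gap is at most $L\gamma_1^2/2$. The gap always bounds $F(y)-F_R$ from above.

(i) While the gap exceeds $\epsilon$, Lemma 3 rules out failure at the parameter $n$, so the parameter never exceeds $n$. The failed phases have distinct powers of two as parameters and cost $O(n)$ products in total. Every other phase costs $O(n)$ products and multiplies the gap by at most $3/4$.

(ii) If the algorithm has stopped, there is nothing to prove. Otherwise, consider all phases up to the one that is in progress, or about to start, after $k$ products. Put $U=C_0L\beta^2\Lambda_k$. We claim that each of these phases, with parameter $n$ and initial gap $\Gamma$, satisfies

$$n\le2(U/\Gamma)^{1/(2+2\alpha)}.\tag{10}$$

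For $n=2$, this follows from $\Gamma\le L\beta^2/2\le U$. For $n>2$, an earlier phase failed with parameter $n/2$ and gap at least $\Gamma$. That phase made at least $5n/2$ products, so $n\le k$. Lemma 3 now gives $\Gamma\le U(n/2)^{-2-2\alpha}$, which is (10).

Phases with the same initial gap have distinct powers of two as parameters. Distinct gaps differ by a factor of at least $4/3$. Summing (10) therefore gives

$$k\le2+\sum(35n+3)\le C'_\alpha(U/\Gamma_k)^{1/(2+2\alpha)},$$

where $\Gamma_k$ is the current gap. Solving for $\Gamma_k$ proves (ii). □

PROOF OF THEOREM 2. Since $\|w^*\|_p\le\|w^*\|_1\le R$, we have $F_R=F(w^*)$. Also $\Lambda_k\le\log^2N\log^2(2k)$. For every probability vector $\pi$, concavity gives

$$\|K^{1/2}W_\pi\|_F^2=\sum_iK_{ii}\pi_i^{2/p-1}\le N^{2-2/p}\le e^2.$$

By the inequality of arithmetic and geometric means, the $n$ largest singular values of $K^{1/2}W_\pi$ have geometric mean at most $e/\sqrt n$.

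Now factor $KW_\pi=K^{1/2}\cdot K^{1/2}W_\pi$. The product of the $n$ largest singular values is submultiplicative. Using (8) and $n!\ge(n/e)^n$, we obtain for $n\le N$

$$\gamma_n\le\frac e{\sqrt n}\Big(\prod_{j=1}^n\mu_j\Big)^{1/(2n)}\le e\sqrt N\,(ec_K)^{\nu/2}\,n^{-(1+\nu)/2}.$$

For $n>N$ we have $\gamma_n=0$. Apply Theorem 1(ii) with $\alpha=(1+\nu)/2$ and $L=1/4$. The unconditional bound is the case $\nu=c_K=1$. □

## 7. PROOF OF THE LOWER BOUND

Put $d=100(k+1)$. Let $\mathcal A$ be the set of $d\times2d$ matrices $A$ with $\|A\|\le1/4$ whose null space contains a probability vector. We first show that an approximate null vector is hard to find, and then embed this task in SKLR.

**LEMMA 4.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose a randomized algorithm makes at most $k$ products with $A$ and at most $k$ with $A^T$, and outputs $x\in\mathbb R^{2d}$. Then for some $A\in\mathcal A$, with probability at least $3/4$,*

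$$\|Ax\|\ge c_0\,|\mathbf 1^Tx|\,d^{-3/2}.\tag{11}$$

PROOF. *The random matrix.* Let $G$ be a $d\times(d+1)$ standard Gaussian matrix with columns indexed by $0,\dots,d$, and let $X$ consist of its last $d$ columns. Almost surely $\ker G$ is spanned by a unit vector $\zeta$, which is uniformly distributed up to sign.

For a large absolute constant $a\ge1$, the following event has probability at least $0.9$:

$$\|G\|\le a\sqrt d,\qquad\sigma_d(X)\ge\frac1{a\sqrt d},\qquad\frac1{a\sqrt d}\le|\zeta_0|\le\frac a{\sqrt d}.\tag{12}$$

The first and third bounds are standard. The second follows from $\Pr[\sigma_d(X)\le t/\sqrt d]\le2.35\,t$, proved in [17].

For $x=(x^+,x^-)\in\mathbb R^d\times\mathbb R^d$, define

$$Jx=\Big(\frac{\mathbf 1^Tx}{ad},\ x^+-x^-\Big),\qquad A=\frac{GJ}{8a\sqrt d}.$$

Since $\|J\|\le2$, the event (12) gives $\|A\|\le1/4$. It also gives $\zeta/\zeta_0=(1,v)$ with $\|v\|_1\le ad$. So some probability vector has $x^+-x^-=v/(ad)$, and this vector lies in $\ker A$. Hence $A\in\mathcal A$ on the event (12).

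*What the products reveal.* Fix the random seed, and extend the algorithm arbitrarily to inputs outside $\mathcal A$, with the same budget. We simulate its products by products with $G$ and $G^T$, and append the product $G(Jx)$ at the end. After each product $Gv$, we also reveal $G^TGv$.

Let $\mathcal R$ and $\mathcal L$ be the spans of the vectors multiplied so far by $G$ and by $G^T$, respectively. Write $P$ for orthogonal projectors. Just before any product with $G$, we have $G\mathcal R\subseteq\mathcal L$, $\dim\mathcal R\le k$ and $\dim\mathcal L\le2k$.

The history consists of adaptively chosen linear observations of $G$. Conditionally on it, the unobserved block $P_{\mathcal L^\perp}G|_{\mathcal R^\perp}$ is therefore standard Gaussian. The subspace

$$\mathcal U=\{\xi\in\mathcal R^\perp:P_{\mathcal L}G\xi\in G\mathcal R\}$$

is determined by the history and has dimension at least $d+1-3k\ge97(k+1)$. Because $G\mathcal R\subseteq\mathcal L$,

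$$Z:=\{\xi\in\mathcal U:P_{\mathcal L^\perp}G\xi=0\}=\{\xi\in\mathcal R^\perp:G\xi\in G\mathcal R\}=\operatorname{span}(P_{\mathcal R^\perp}\zeta).$$

The first description shows that the conditional law of $Z$ is invariant under orthogonal maps of $\mathcal U$. The last shows that $\dim Z\le1$. If the next product adds the unit vector $v\perp\mathcal R$ to $\mathcal R$, then

$$\mathbb E[\langle v,\zeta\rangle^2\mid\text{history}]\le\mathbb E[\|P_Zv\|^2\mid\text{history}]\le\frac1{97(k+1)}.$$

There are at most $k+1$ such products, so the final subspace satisfies $\mathbb E\|P_{\mathcal R}\zeta\|^2\le1/97$. By Markov's inequality, $\operatorname{dist}(\zeta,\mathcal R)\ge1/2$ with probability at least $0.98$.

*The residual.* Suppose this event and (12) both hold, and put $t=\mathbf 1^Tx/(ad)$. The vector $Jx-t\zeta/\zeta_0$ vanishes in coordinate $0$, and $Jx\in\mathcal R$. Therefore

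$$\|GJx\|=\|G(Jx-t\zeta/\zeta_0)\|\ge\sigma_d(X)\frac{|t|}{2|\zeta_0|}\ge\frac{|t|}{2a^2}.$$

This is (11) with $c_0=1/(16a^4)$. For every seed, the two events hold together with probability at least $0.88$. Averaging over the seed yields a fixed $A\in\mathcal A$ as required. □

PROOF OF THEOREM 3. We use the kernel $\exp(-\|\cdot-\cdot\|^2/2)$. Other bandwidths follow by scaling the data. Put $s=(8d)^{1-\nu}/8$.

*The sites.* Let $S=\{1,\dots,d\}\times\{\pm1\}$ and $T=\{1,\dots,2d\}\times\{\pm1\}$. Given $A\in\mathcal A$, define two $S\times T$ matrices by

$$E_{(i,\chi),(j,\chi')}=\chi\chi'A_{ij},\qquad Y=\log(1+\sqrt sE)\quad\text{entrywise}.$$

Then $\|E\|=2\|A\|\le1/2$. We have $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, so all absolute row and column sums of $Y-\sqrt sE$ are at most $s/4$. It follows that $\|Y\|\le\sqrt s$. Hence

$$\begin{pmatrix}sI&Y\\Y^T&I\end{pmatrix}$$

is the Gram matrix of some vectors $\xi_r$, $r\in S\sqcup T$.

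We append one coordinate. The site $r\in S$ is placed at $(\xi_r,0)$, and the site $r=(j,\chi)\in T$ at $(\xi_r,\chi)$. Two further sites $o_\pm$ are placed at $(0,\pm\delta)$, where $\delta$ is chosen below.

The kernel values between $S$ and $T$ are the entries of $\beta(1+\sqrt sE)$, where $\beta=e^{-1-s/2}>1/5$. No other kernel value depends on $A$. A product with $K$ can therefore be simulated by one product with $A$ and one with $A^T$.

*The samples.* We distribute the $N$ samples over the sites as follows.

- Each site of $S$ carries $M=\lfloor N/(8d)\rfloor$ samples of each label.
- Each site $(j,\chi)\in T$ carries one sample with label $\chi$. If $N$ is odd, one of these samples is duplicated.
- The remaining samples are split equally, with $M_0$ positive samples at $o_+$ and $M_0$ negative samples at $o_-$.

For large $C$, we have $M\ge N/(16d)$, $N/8\le M_0\le N/2$ and $Ns\ge5d$. Put

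$$\rho=\frac{2M_0}{(1+e)\lambda},\qquad\text{so that}\quad\lambda\rho=-2M_0\varphi'(1),\qquad\frac N{15\lambda}\le\rho\le d.$$

For small $c$, the number $\rho$ is large. We can then choose $\delta=O(1/\rho)$ such that

$$e^{-1-\delta^2/2}\sinh\delta=\frac1\rho,\qquad\psi:=\frac{1-e^{-2\delta^2}}2\le\frac1{2\rho}.$$

*The spectrum.* In feature space, consider the span of the images of $o_+$, $o_-$ and the origin. Each sample in $S$ has squared distance at most $s$ from this span, and each sample in $T$ has squared distance at most 1. Hence $\sum_{j>3}\mu_j\le Ns+4d+1\le2Ns$.

For $4\le j\le8d$, this gives $\mu_j\le8Ns/j\le Nj^{-\nu}$. Moreover, $\mu_1\le N$ and $\operatorname{rank}K\le6d+2$. So (8) holds with $c_K=3$.

*A comparison point.* Let $x^*$ be a probability vector in $\ker A$. Let $u$ put the weight $\chi\rho x_j^*/2$ on the site $(j,\chi)\in T$, and zero elsewhere. Then $\|u\|_1=\rho$. The predictions $Ku$ equal $0$ on $S$, equal $\pm1$ at $o_\pm$, and have the sign of the label on $T$. Consequently

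$$F(w^*)\le F(u)\le2M_0\varphi(1)+4dM\log2+\lambda\rho+3d.\tag{13}$$

*An arbitrary output.* Sum the weights of the output $w$ over each site. This preserves the predictions and does not increase the L1-norm. Write $w_S$ and $w_o$ for the weights on $S$ and on $\{o_+,o_-\}$, and $v_r$ for the prediction at the site $r$. From the weights on $T$, form $x_j=w_{(j,+)}-w_{(j,-)}$. Direct evaluation gives

$$\bar v:=\tfrac12(v_{o_+}-v_{o_-})=\mathbf 1^Tx/\rho+\psi\,(w_{o_+}-w_{o_-}),\tag{14}$$

and, for the sites of $S$,

$$v_{(i,+)}-v_{(i,-)}=2\beta\sqrt s\,(Ax)_i+(1-e^{-s})\big((w_S)_{(i,+)}-(w_S)_{(i,-)}\big).\tag{15}$$

By (14), $\mathbf 1^Tx\ge\rho\bar v-\frac12\|w_o\|_1$. Hence $\|w\|_1\ge\rho\bar v+\frac12\|w_o\|_1+\|w_S\|_1$.

By convexity, the loss at $o_\pm$ is at least $2M_0\varphi(\bar v)$. On $S$ we use $\varphi(t)+\varphi(-t)=2\log2+2\log\cosh(t/2)$. Subtracting (13), we obtain $F(w)-F(w^*)+3d\ge\mathcal E$, where

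$$\mathcal E=2M_0\big[\varphi(\bar v)-\varphi(1)-\varphi'(1)(\bar v-1)\big]+\frac\lambda2\|w_o\|_1+\lambda\|w_S\|_1+2M\sum_{r\in S}\log\cosh\frac{v_r}2.$$

All four terms are nonnegative.

By Lemma 4, we can fix $A\in\mathcal A$ so that $x$ satisfies (11) with probability at least $3/4$. We claim that (11) implies $\mathcal E>c_1Ns\rho^2/d^4$ for a small absolute constant $c_1$.

Suppose not, and recall that $s\le1$ and $\rho\le d$. The bracket in the first term of $\mathcal E$ is then at most $4c_1$, so $\bar v\ge3/4$ by strict convexity of $\varphi$. The next two terms give

$$\max(\|w_o\|_1,\|w_S\|_1)\le30c_1\rho/d^2.$$

Thus $\mathbf 1^Tx\ge\rho/2$. From (11) and (15),

$$\sqrt2\,\|v_S\|\ge2\beta\sqrt s\,\|Ax\|-s\|w_S\|_1\ge\frac{c_0}{10}\sqrt s\,\rho\,d^{-3/2}.$$

Since $\log\cosh(t/2)\ge\min(t^2,1)/10$, the last term of $\mathcal E$ is at least

$$\frac M5\min(\|v_S\|^2,1)\ge\frac{c_0^2}{16000}\cdot\frac{Ns\rho^2}{d^4}.$$

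For small $c_1$ this is a contradiction, which proves the claim.

Finally, $N\ge Ck^{4+\nu}$ and $\rho\ge1$ give $3d\le c_1Ns\rho^2/(2d^4)$ when $C$ is large. So with probability at least $3/4$,

$$F(w)-F(w^*)\ge\frac{c_1Ns\rho^2}{2d^4}\ge c\,\frac{N^3}{\lambda^2k^{3+\nu}}.\qquad\square$$
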